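\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, fullpage, hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\miss}{\mathrm{miss}}

\title{The effect of latency on the probability of a maker fill by a deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A trader who reprices a limit order can lose the maker rebate in two ways. The order may cross the market while in transit, or it may still be unfilled at the deadline. We determine how small the total probability of these events can be made. The setting is that of Ma, Saggese and Smith: one share, a driftless Brownian bid, ordinary limit orders and a constant latency. Let $t\to\infty$ be the ratio of the horizon to the latency. If order lifetimes are scheduled in advance, the minimum is asymptotic to $Ct^{1/4}e^{-\sqrt{\kappa_0t}}$, with $C$ and $\kappa_0\approx0.383$ explicit. Every schedule that attains this exponent spends almost all of the horizon quoting at a distance proportional to the fourth root of the remaining time, with child orders that fill with probability about $0.287$. If the trader reprices in response to the market, with one message in transit at a time, the exponent improves to $\pi\sqrt{t/8}$, and we again find the minimum up to a factor $1+o(1)$. If up to $M$ messages may overlap freely, where $t^8\le M\le e^t$, the minimum is $M^{-1}e^{-\pi\sqrt{t/8}}$ up to powers of $t$. Each result gives the cost of latency for a risk-neutral trader.
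\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

On many exchanges the fee for a trade depends on how it comes about. An order that rests in the book until a counterparty arrives earns a maker rebate. An order that executes on arrival pays a taker fee. A seller who wants the rebate and has a deadline will therefore post a limit order above the bid, and move it down if the bid falls away.

Latency makes each move a gamble, since the bid may rise through the new price before the message reaches the exchange. Quoting farther from the bid protects against this, but it makes a fill before the deadline less likely. Ma, Saggese and Smith \cite{MSS} study this tradeoff for a Brownian bid. They compute the fill probabilities of one order, tabulate the results of repricing at a fixed offset, and obtain optimal offsets numerically for a given number of equal windows. They also point out that using more windows has a cost as well as a benefit.

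We ask what happens when the timing is optimized too. \emph{Given a horizon $T$ and a latency $\ell$, how sure can the trader be of a maker fill?} Call any other outcome a \emph{miss}. The horizon has room for $t=T/\ell$ attempts, so one might expect the least miss probability to be exponentially small in $t$. It turns out to be $e^{-(c+o(1))\sqrt t}$, where $c$ depends on the class of policies as follows.

\begin{center}
\begin{tabular}{l|l|l}
Policies, optimized over the number of orders & $c$ & Result\\ \hline
equal windows, one fixed offset & $\approx0.44$ & Theorem \ref{thm equal}\\
equal windows, varying offsets & $\approx0.60$ & Theorem \ref{thm equal}\\
varying windows, varying offsets & $\approx0.62$ & Theorem \ref{thm sch}\\
repricing on price moves, one message in transit & $\pi/\sqrt8\approx1.11$ & Theorem \ref{thm seq}
\end{tabular}
\end{center}

The first two rows are the policy classes of \cite{MSS}. For the last two we find the probability itself, up to a factor $1+o(1)$. Theorem \ref{thm M} shows that no polynomial number of overlapping messages improves on $\pi/\sqrt8$.

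Here is the heuristic reason for the square root. Take $\ell=1$ and write the least miss probability as $e^{-L(t)}$. An order at offset $y$ crosses in transit with probability roughly $e^{-y^2/2}$, so the trader needs $y^2\ge2L$. Orders at that distance are filled at a rate $\kappa/y^2$, for some constant $\kappa$. Hence $L'=\kappa/(2L)$, which gives $L=\sqrt{\kappa t}$ and $y=(4\kappa t)^{1/4}$. Most of our work goes into lower bounds that hold for every policy and into the terms of lower order.

The closest asymptotic result that we know is due to Moallemi and Sa\u{g}lam \cite{MS}. Their seller tracks a Brownian bid, decides once per latency period, and earns the spread from a separate Poisson flow of buyers. The cost of latency in that model has order $\sqrt{\ell\log(1/\ell)}$. Here the maker fill is produced by the motion of the bid itself, and the answer has a different form. Latency has also been studied in market making \cite{GW}, in the cancellation of a queued order \cite{LM}, and in liquidity taking \cite{CJS, CS}. Danyliv, Bland and Argenson \cite{DBA} treat one passive order without latency. Bruder and Pham \cite{BP} develop dynamic programming for general impulse control with delay. To our knowledge, the decay rate of the least miss probability has not been determined before.

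Repricing is a form of restarting a first passage. Restarts on a fixed clock \cite{PR}, restarts with two possible outcomes \cite{Be}, and optimal restarts with a finite horizon \cite{DM} have all been analyzed. Reflection appears as the optimal restart rule in \cite{JP}, and a moving Neumann boundary appears in \cite{DM}. In our problem the restart position is itself a control, and each restart risks an irreversible failure. Our test functions use the classical sine profile for Brownian motion between slowly moving boundaries, see \cite{No}. The idea of a boundary that is determined by its own survival probability is familiar from branching Brownian motion with absorption \cite{Ke, BBS}, where it leads to a cube root.

Section \ref{sec model} sets up the model. Sections \ref{sec sch}, \ref{sec seq} and \ref{sec M} treat scheduled orders, repricing on price moves, and overlapping messages. Section \ref{sec disc} discusses the results and their limits. The lemmas are proved in the Appendix.

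\section{The Brownian motion model with a deadline}\label{sec model}

\subsection{Formalism}

The trader sells one share. By Brownian scaling we take the latency to be $1$, the horizon to be $t$, and the bid $B$ to be a standard Brownian motion with $B_0=0$. The execution rules are those of \cite{MSS}.
\begin{itemize}
\item An order sent at time $\sigma$ with price $p=B_\sigma+y$ arrives at time $\sigma+1$. We call $y\in\R$ its offset.
\item If $B_{\sigma+1}\ge p$, it executes at the bid. This is a \emph{market fill}.
\item Otherwise it rests. If $B$ reaches $p$ while it rests, there is a \emph{limit fill}.
\end{itemize}
A miss is the event that there is no limit fill by time $t$. A share that is still held then is sold by a market order. Every execution takes place at the bid at a bounded stopping time, so the expected execution price is zero. The expected reward of \cite{MSS} is therefore
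\begin{equation}\label{eq reward}
-\tfrac12\,\mathrm{spread}-c_{\mathrm{maker}}-(c_{\mathrm{taker}}-c_{\mathrm{maker}})\,P(\miss).
\end{equation}
When $c_{\mathrm{taker}}>c_{\mathrm{maker}}$, maximizing it is the same as minimizing $P(\miss)$.

\subsection{Classes of policies}

A \emph{schedule} is a deterministic list $(y_k,h_k)_{k=1}^n$ with $h_k\ge1$ and $\sum h_k\le t$. Order $k$ is sent with offset $y_k$ when the remaining time is $t_k=t-\sum_{i<k}h_i$, and it expires $h_k$ time units later. Let $q_{\mathrm{sch}}(t)$ be the infimum of the miss probability over schedules.

A \emph{replacement policy} sends finitely many messages, at stopping times $\sigma_1<\sigma_2<\cdots$ in $[0,t-1]$. The price $p_k$ of message $k$ depends on the path up to $\sigma_k$. On arrival, a message replaces the resting order, and it is ignored if the share has been sold. In particular, the old order stays in the book while the new one is in transit. Let $q_{\mathrm{seq}}(t)$ be the infimum over \emph{sequential} policies, meaning those with $\sigma_{k+1}\ge\sigma_k+1$. Let $q_M(t)$ be the infimum over policies that send at most $M$ messages on every path, with any spacing.

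Leaving an order in the book until its successor arrives can change the outcome only by producing a limit fill. So separate cancellations are never useful, and every schedule can be run as a sequential policy without increasing its miss probability.

\subsection{Single order estimates}

Write $f$ and $\Phi$ for the standard normal density and distribution function, and put $Z=B_1$ and $H=\max_{[0,1]}B$. The letters $c,C$ denote positive constants that may change from line to line. We use $P(H<x)\le x\wedge1$, and $\Phi(-y)\sim f(y)/y$ as $y\to\infty$.

Set $g(u)=-\log(2\Phi(u)-1)$ for $u>0$, and $g(u)=\infty$ for $u\le0$. A scheduled order $(y,h)$ has market fill probability $\Phi(-y)$ and non-fill probability $N(y,h)=P(\max_{[1,h]}B<y)$. By the reflection principle,
\begin{equation}\label{eq N}
e^{-g(y/\sqrt h)}\le N(y,h)\le e^{-g(y/\sqrt h)}+2\Phi(-y).
\end{equation}

\begin{lem}\label{lem u}
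The function $u^2g(u)$ tends to $0$ at $0$ and at $\infty$, and has a unique maximizer $u_*$.
\end{lem}

We define
\[
g_*=g(u_*),\qquad \kappa_0=u_*^2g_*,\qquad \chi(u)=u^2g(u)/\kappa_0\le1.
\]
Numerically, $u_*\approx1.065$, $g_*\approx0.338$, $\kappa_0\approx0.383$ and $2\Phi(-u_*)\approx0.287$.

Suppose next that an order rests at distance $x\in(0,\infty]$ above the bid and that a replacement is sent with offset $y$. The probability of a market fill is $m(x,y)=P(H<x,\ Z\ge y)$. The next lemma limits the protection that the old order gives.

\begin{lem}\label{lem m}
There is an absolute $c>0$ such that, for $x>0$, $r\ge1$, $y<x$ and $y\le r$,
\[
m(x,y)\ge c\,(x\wedge1)\big((x-y)\wedge r^{-1}\big)^2f(r).
\]
\end{lem}

\section{Scheduled order splitting}\label{sec sch}

\subsection{Optimal schedule}

Put
\[
\Lambda=\sqrt{\kappa_0t},\qquad Q(t)=\Lambda^{1/2}e^{-\Lambda},\qquad K_0=\frac{e^{(1+g_*)/2}}{2\sqrt\pi\,g_*}\approx1.63.
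\]

\begin{thm}\label{thm sch}
As $t\to\infty$, we have $q_{\mathrm{sch}}(t)\sim K_0Q(t)$. This is attained asymptotically by the schedule
\begin{equation}\label{eq schedule}
y_k=\sqrt{2\sqrt{\kappa_0t_k}-1-g_*},\qquad h_k=\frac{y_k^2+1}{u_*^2},
\end{equation}
continued for as long as $\kappa_0t_k\ge4$.
\end{thm}

The lower bound rests on the following Bellman inequality.

\begin{lem}\label{lem bellman}
Let $0<K<K_0$. For all large $t$, all $y\in\R$ and all $1\le h\le t-1/\kappa_0$,
\[
\Phi(-y)+N(y,h)\,KQ(t-h)\ge KQ(t).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm sch}]
Fix $0<K<K_0$. Choose $t_0\ge1/\kappa_0$ so that Lemma \ref{lem bellman} and the bound $KQ\le1$ both hold from $t_0$ on. By induction on the number of windows, every schedule with horizon $t$ misses with probability at least $KQ(t+t_0)$. Since $Q(t+t_0)\sim Q(t)$, the lower bound follows.

Under \eqref{eq schedule}, each window lowers $\Lambda$ by exactly $g_*$. In the first window, $u=y_1/\sqrt{h_1}$ equals $u_*+O(1/\Lambda)$. Hence $\chi(u)=1+O(\Lambda^{-2})$ and
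\[
g(u)=\chi(u)g_*(1+y_1^{-2})=g_*+\frac{g_*}{2\Lambda}+O(\Lambda^{-2}).
\]
We also have $Q(t-h_1)/Q(t)=e^{g_*}(1-g_*/\Lambda)^{1/2}$ and $\Phi(-y_1)/Q(t)\sim g_*K_0/\Lambda$. Write the miss probability of the schedule as $(K_0+\Psi(\Lambda))Q(t)$. Conditioning on the first window and using \eqref{eq N}, we obtain
\[
\Psi(\Lambda)=\Big(1-\frac{g_*+o(1)}{\Lambda}\Big)\Psi(\Lambda-g_*)+o(1/\Lambda).
\]
For any $\eps>0$ and all large $\Lambda$, this gives
\[
(|\Psi(\Lambda)|-\eps)_+\le\Big(1-\frac{g_*}{2\Lambda}\Big)(|\Psi(\Lambda-g_*)|-\eps)_+ .
\]
The function $\Psi$ is locally bounded and the harmonic series diverges, so $\Psi(\Lambda)\to0$.
\end{proof}

\subsection{The fourth root law}

The shape of \eqref{eq schedule} is forced, even if one asks only for the right exponent.

\begin{thm}\label{thm rigid}
Consider schedules whose miss probability is $e^{-(1+o(1))\sqrt{\kappa_0t}}$. Their windows have total length $t-o(t)$. For each $\eps>0$, the windows in which
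\[
\Big|\frac{y_k}{(4\kappa_0t_k)^{1/4}}-1\Big|>\eps\qquad\text{or}\qquad\Big|\frac{y_k}{\sqrt{h_k}}-u_*\Big|>\eps
\]
have total length $o(t)$.
\end{thm}

By \eqref{eq N}, almost all of the horizon is thus spent in windows whose fill probability is close to $2\Phi(-u_*)\approx0.287$.

\begin{proof}
First consider any schedules with miss probability $e^{-L}$, where $L\to\infty$. Put $u_k=y_k/\sqrt{h_k}$ and $L_k=L-\sum_{i<k}g(u_i)$. By \eqref{eq N}, the first $k-1$ orders all go unfilled with probability at least $e^{L_k-L}$. Therefore $\Phi(-y_k)\le e^{-L_k}$ and $L_{n+1}\le0$. Let $n'\le n$ be the last index with $L_{n'}\ge\sqrt L$. Uniformly in $k\le n'$,
\begin{equation}\label{eq budget}
y_k>0,\qquad y_k^2\ge(2-o(1))L_k,
\end{equation}
and so
\[
L_k^2-(L_{k+1})_+^2\le2L_kg(u_k)=\kappa_0h_k\,\chi(u_k)\frac{2L_k}{y_k^2}\le(1+o(1))\kappa_0h_k .
\]
Under the hypothesis of the theorem, the left sides add up to at least $L^2-L=(1+o(1))\kappa_0t$. The total slack in these inequalities is therefore $o(t)$, which has three consequences. The windows $k\le n'$ have total length $t-o(t)$. Outside windows of total length $o(t)$, both $\chi(u_k)$ and $2L_k/y_k^2$ tend to $1$. Finally, taking partial sums, $L_k^2=\kappa_0t_k+o(t)$ uniformly in $k\le n'$. The theorem now follows from Lemma \ref{lem u}, because for any $\delta>0$ the windows with $t_k\le\delta t$ have total length at most $\delta t$.
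\end{proof}

\subsection{Equal windows}

Let $q_{\mathrm{eq}}(t)$ be the infimum over all $n$ and all schedules with $h_k=t/n$. This is the risk-neutral decision problem of \cite{MSS}, optimized over the number of windows. Let $q_{\mathrm{st}}(t)$ be the infimum when the offsets must also be equal, as in their static policy. Define
\[
J(v)=\int_0^v\frac{u}{g(u)}\,du,\qquad \kappa_{\mathrm{eq}}=\max_{v>0}\frac{v^4}{4J(v)}\approx0.36 .
\]
The ratio is a weighted harmonic mean of $u^2g(u)$ and tends to $0$ at both ends. So the maximum exists, and $\kappa_{\mathrm{eq}}<\kappa_0$.

\begin{thm}\label{thm equal}
As $t\to\infty$, we have $-\log q_{\mathrm{st}}(t)\sim\sqrt{\kappa_0t/2}$ and $-\log q_{\mathrm{eq}}(t)\sim\sqrt{\kappa_{\mathrm{eq}}t}$.
\end{thm}

\begin{proof}
We keep the notation of the previous proof and write $h=t/n$. A static schedule satisfies $y^2\ge(2-o(1))L$ and $L\le ng(u_1)\le\kappa_0t/y^2$. Hence $L^2\le(1+o(1))\kappa_0t/2$. Conversely, take $y=(2\kappa_0t)^{1/4}$ and $n=\lceil u_*^2t/y^2\rceil$. The miss probability is at most $n\Phi(-y)+N(y,h)^n$, which has the claimed exponent by \eqref{eq N}.

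For varying offsets, fix $\eps\in(0,1)$ and put $v_k=\sqrt{2(1-\eps)(L_k)_+/h}$. For $k\le n'$, \eqref{eq budget} gives $u_k\ge v_k$. Since $g$ decreases,
\[
J(v_k)-J(v_{k+1})\le\frac{v_k^2-v_{k+1}^2}{2g(v_k)}\le\frac1h .
\]
The function $J$ is convex and $v_{n'+1}=o(v_1)$, so $J(v_{n'+1})=o(J(v_1))$. Summing over $k$ yields
\[
t=nh\ge(1-o(1))h^2J(v_1)\ge(1-o(1))(1-\eps)^2L^2/\kappa_{\mathrm{eq}} .
\]

Conversely, let $v$ attain $\kappa_{\mathrm{eq}}$, fix $\eps\in(0,v)$, and take $n=\lceil(1+\eps)\sqrt{tJ(v)}\,\rceil$. Set $u_1=v$. While $u_k\ge\eps$, use the offset $u_k\sqrt h$ and put $u_{k+1}^2=u_k^2-2g(u_k)/h$. Any later offsets are arbitrary. Each step lowers $J(u_k)$ by $(1+o(1))/h$, and $n/h\ge(1+\eps)^2J(v)$. So $u_k$ falls below $\eps$ within $n$ steps. Up to and including that index, \eqref{eq N} shows that the first $k-1$ orders go unfilled with probability at most $2e^{-h(v^2-u_k^2)/2}$. As $\Phi(-y_k)\le e^{-hu_k^2/2}$, the miss probability is at most $2(n+1)e^{-h(v^2-\eps^2)/2}$. Finally, $hv^2/2\sim\sqrt{\kappa_{\mathrm{eq}}t}/(1+\eps)$. Let $\eps\to0$ in both bounds.
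\end{proof}

\section{Repricing on price moves}\label{sec seq}

\subsection{The least miss probability}

Let $G(z)=\E(z+Z)_+^2=(1+z^2)\Phi(z)+zf(z)$. This function increases from $0$ to $\infty$. Let $d\approx0.471$ solve $G(d)=1$, and put
\[
\kappa=\frac{\pi^2}{8},\qquad w=w(t)=(4\kappa t)^{1/4},\qquad \gamma=G'(d),\qquad K_1=\frac{e^{1/4-7d^2/18}}{\sqrt{2\pi}\,\kappa\gamma}\approx0.281 .
\]

\begin{thm}\label{thm seq}
As $t\to\infty$,
\begin{equation}\label{eq seq}
q_{\mathrm{seq}}(t)\sim K_1w^2\exp\Big(-\frac{w^2}2+\frac{2d}3w\Big).
\end{equation}
\end{thm}

Note that $w^2/2=\pi\sqrt{t/8}$. The nearly optimal policies in the proof are trailing orders. With a long time $t$ remaining, the trader waits until the order is $w+d/3+o(1)$ above the bid, and then lowers it by $d+o(1)$.

\subsection{An approximate value function}

Fix $\theta\ne0$. In this section $t$ is large, and constants may depend on $\theta$. Primes denote derivatives in $t$. Define
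\begin{gather*}
a=w+\frac d3+\Big(\frac54+\frac{d^2}6\Big)\frac1w,\qquad \omega=\frac{\pi}{2a},\qquad \mu=\frac{\omega^2}2\sim\frac{\kappa}{w^2},\qquad \eta=\frac{a'}a,\\
A=K_1w^2\exp\Big(-\frac{w^2}2+\frac{2d}3w+\theta(1-w^{-1/2})\Big),\qquad U(t,x)=Ae^{-\eta x^2/2}\sin\omega x .
\end{gather*}
Let $b=b(t)\in(0,a)$ be the unique root of $\omega\cot\omega b=\eta b$. Then $U(t,\cdot)$ increases on $[0,b]$ and has slope zero at $b$. For $x\in\R\cup\{\infty\}$, put
\[
V(t,x)=U(t,x_+\wedge b),\qquad W(t)=U(t,b).
\]
The function $V$ approximates the least miss probability when time $t$ remains and an order rests at distance $x$. For $x>0$ it is $C^1$, and it is smooth on each side of the curve $x=b(t)$, so It\^o's formula applies.

\begin{lem}\label{lem V}
We have $b=a-1/(2w)+O(w^{-2})$, $W\sim A$ and $W'/W=-\mu+O(w^{-4})$. For $x>0$ we have $0\le V_x\le CW$ and $V\ge cW(x\wedge1)/w$. In addition:
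\begin{enumerate}
\item For $0<x<b$, we have $\theta^{-1}(V_t-\frac12V_{xx})\ge cw^{-9/2}V$. If $\theta<0$, this also holds for $x>b$.
\item Uniformly in $y\ge b-1$,
\begin{align*}
V(t,y)&=W\big[1-\mu(b-y)_+^2+O(w^{-4})\big],\\
\E V(t-1,y-Z)&=W\big[1+\mu(1-G(b-y))+O(w^{-4})\big].
\end{align*}
\item If $y=b-d-\xi/w$, then uniformly in $|\xi|\le\sqrt w$,
\[
\Phi(-y)=(1+o(1))\,e^{\xi-1-\theta}\,\gamma\mu W/w .
\]
\end{enumerate}
\end{lem}

Sending a replacement with offset $y$ from distance $x$ leads, one time unit later, to the expected value
\[
R(t,x,y)=m(x,y)+\E[V(t-1,y-Z);\,H<x].
\]

\begin{lem}\label{lem R}
The following hold for all large $t$.
\begin{enumerate}
\item If $\theta>0$, then $R(t,x,b-d-1/w)\le V(t,x)$ for all $x\in[b,\infty]$.
\item If $\theta<0$, then $R(t,x,y)\ge V(t,x)$ for all $x\in(0,\infty]$ and $y\in\R$.
\end{enumerate}
\end{lem}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{thm seq}]
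Choose $t_0$ so that both lemmas and the bound $W\le1$ hold from $t_0$ on. Let $X_s$ be the resting price minus $B_s$, with $X_s=\infty$ before the first arrival.

Take $\theta<0$ and any sequential policy. Let $Y_s=V(t_0+t-s,X_s)$ while the share is unsold. Set $Y_s=0$ after a limit fill and $Y_s=1$ after a market fill. While no message is in transit, $Y$ is a bounded submartingale by Lemma \ref{lem V}(1). Across a message, the strong Markov property and Lemma \ref{lem R}(2) give $\E[Y_{\sigma_k+1}\mid\mathcal F_{\sigma_k}]\ge Y_{\sigma_k}$. There are at most $t$ messages, so optional stopping yields
\[
P(\miss)\ge\E Y_t\ge W(t+t_0).
\]

Now take $\theta>0$. Choose $\eps>0$ such that $V(r,x)\ge\eps(x\wedge1)$ for $r\in[t_0,t_0+1]$ and $x>0$. By Theorem \ref{thm sch}, some schedule with a fixed horizon $t_1$ misses with probability at most $\eps$. Put $r(s)=t-s+t_0-t_1-1$, and use the following policy.
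\begin{itemize}
\item Whenever $r(s)>t_0+1$, no message is in transit and $X_s\ge b(r(s))$, send the offset $b(r(s))-d-1/w(r(s))$.
\item At the first time $\tau$ at which $r(\tau)\le t_0+1$ and no message is in transit, wait for one time unit and then run the schedule.
\end{itemize}
We have $r(\tau)\in[t_0,t_0+1]$, so there is time for the second step. If the share is unsold at $\tau$, the conditional miss probability is at most $\eps(X_\tau\wedge1)\le V(r(\tau),X_\tau)$. Define $Y$ as before, using $V(r(s),X_s)$. Up to time $\tau$, Lemmas \ref{lem V}(1) and \ref{lem R}(1) reverse both of the earlier inequalities. Hence
\[
P(\miss)\le\E Y_\tau\le W(t+t_0-t_1-1).
\]

Since $W'/W\to0$, each of the two bounds is asymptotic to $e^\theta$ times the right side of \eqref{eq seq}. Let $\theta\to0$ from either side.
\end{proof}

\section{Overlapping messages}\label{sec M}

A trader who need not wait for one message to arrive before sending the next can lower the price in many small steps. A rising bid is then much more likely to meet a resting order than to be crossed by an arriving one. The next theorem measures the gain.

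\begin{thm}\label{thm M}
There are absolute constants $c,C>0$ such that, for all large $t$,
\begin{align*}
q_M(t)&\ge c\,t^{-3/4}\,M^{-1}e^{-\pi\sqrt{t/8}} &&\text{for every }M\ge1,\\
q_M(t)&\le C\,t^{24}\,M^{-1}e^{-\pi\sqrt{t/8}} &&\text{for }t^8\le M\le e^t .
\end{align*}
\end{thm}

We have not optimized the powers of $t$. In this section $s\in[0,t]$ is elapsed time, and
\[
b_s=(1+4\kappa(t-s))^{1/4},\qquad F(s,x)=f(b_s)\sin\Big(\frac\pi2\cdot\frac{x_+\wedge b_s}{b_s}\Big).
\]
Then $f(b_0)\asymp e^{-\pi\sqrt{t/8}}$ and $\frac{d}{ds}\log f(b_s)=\kappa/b_s^2\le\kappa$. For $0<x<b_s$ and $\alpha=\pi x/(2b_s)$, differentiation gives
\begin{equation}\label{eq F}
F_s+\tfrac12F_{xx}=\frac{|b_s'|}{b_s}\,(\alpha\cot\alpha)\,F,\qquad 0\le\alpha\cot\alpha\le1 .
\end{equation}
For $x>b_s$ the left side is positive.

\subsection{The lower bound}

\begin{proof}[Proof of the first inequality in Theorem \ref{thm M}]
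Fix a policy and put $\zeta=1/(4b_0)$. Let $n_s$ be the number of messages sent by time $s$, and define
\[
D_s=\min\{p_k:\sigma_k\le s\}-B_s,\qquad X_s=D_s-\zeta(2-n_s/M),\qquad\tau=\inf\{s:X_s\le0\},
\]
with $D=X=\infty$ before the first message. The minimum includes prices that are still in transit. Before $\tau$ we have $D_s>\zeta$, so there is no fill. By \eqref{eq F}, the process $F(s,X_s)$, stopped at $\tau$, is a submartingale between sending times.

Consider a message $k$ sent at a time $s\le\tau$ with $X_{s-}>0$. Put $x=D_{s-}>\zeta$ and $y=p_k-B_s$. Suppose that during the next time unit the bid stays below $B_s+x$ and ends at or above $B_s+y$. Then no earlier order is filled, and message $k$ gives a market fill. So, whatever else is in transit, the conditional probability of a market fill by message $k$ is at least $m(x,y)$.

Sending the message changes $X$ by $\zeta/M-(x-y)_+$. It can lower $F(s,X_s)$ only if $x-y>\zeta/M$ and $y<r:=b_s+2\zeta$. The drop is then at most $2f(b_s)((x-y)\wedge1)$. We have $r^{-1}\ge\zeta$ and $f(r)\ge cf(b_s)$. Thus $(x-y)\wedge r^{-1}$ is at least $\zeta/M$, and also at least $\zeta((x-y)\wedge1)$. Lemma \ref{lem m} gives
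\[
m(x,y)\ge c\,\zeta^3M^{-1}f(b_s)((x-y)\wedge1).
\]
So $m(x,y)$ is at least $\eps$ times the drop, where $\eps=c\zeta^3/M\le1$. Market fills by different messages are disjoint events, and all are disjoint from $\{\tau>t\}$. Adding up the drops and using $F\le1$, we obtain
\[
\eps f(b_0)=\eps F(0,\infty)\le P(\tau>t)+P(\text{market fill})\le P(\miss).
\]
This is the claim, since $\zeta^3\asymp t^{-3/4}$.
\end{proof}

\subsection{A trailing order with small steps}

The policy for the upper bound follows the level $\min_{r\le s}(B_r+b_r)$ with a delay. The next lemma bounds the probability that such an order remains unfilled.

\begin{lem}\label{lem S}
For an integer $n\in[0,t]$, let $S_n$ be the event that $B_s-B_r<b_r$ whenever $0\le r\le s-2$ and $s\le n$. Then $P(S_n)\le Cb_0f(b_0)/f(b_n)$.
\end{lem}

\begin{proof}[Proof of the second inequality in Theorem \ref{thm M}]
Put $v=t^7$ and $\delta=vt/M\le1$. Send messages at the times $s_k=kt/M\le t-1$, $k\ge0$. There are at most $M$ of these. The prices are
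\[
p_0=t^2,\qquad p_k=\max\{p_{k-1}-\delta,\ p_{k-1}\wedge\hat p_k\},
\]
where the target $\hat p_k$ is $B_{s_k}+b_{s_k}-1/t$ if $s_k\le t-3$, and $-\infty$ otherwise.

Let $\Gamma$ be the event that, on $[0,t]$, we have $|B|<t^2/2$ and $|B_s-B_r|\le1/t$ whenever $|s-r|\le t^{-4}$. The reflection principle and a union bound give $P(\Gamma^c)\le Ce^{-ct^2}$. This is negligible because $M\le e^t$.

Work on $\Gamma$, and let $r\le t-2$. The targets during $(r,r+t^{-4}]$ are at most $B_r+b_r$. Each message either reaches its target or lowers the price by $\delta$, and full steps throughout this interval would lower it by at least $t^3-1>2t^2$. So a price at most $B_r+b_r$ arrives before time $r+2$. It follows that $S_n$ holds if the share is unsold at time $n$. The full steps after time $t-3$ ensure that the share is sold by time $t$. Message $0$ gives no market fill on $\Gamma$, so it remains to bound market fills by messages $k\ge1$.

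On $\Gamma$, such a fill implies $S_{\lfloor s_k\rfloor}$. Since the price falls by at most $\delta$ per message, it also implies
\[
p_k\le B_{s_k+1}\le p_{k-1},\qquad B_{s_k+r}\le p_k+\delta+v(1-r)\quad(0\le r\le1).
\]
(Before time $1$ we use $B<p_0$.) Condition on $\mathcal F_{s_k}$ and put $y=p_k-B_{s_k}$. The displayed event is null if $p_k=p_{k-1}$. Otherwise $p_k\ge\hat p_k$. A Brownian bridge of length one stays below a line, with initial and final gaps $\alpha_0,\alpha_1\ge0$, with probability $1-e^{-2\alpha_0\alpha_1}\le2\alpha_0\alpha_1$. The displayed event therefore has conditional probability at most
\[
\int_y^{y+\delta}2(y+\delta+v)_+\,\delta\,f(z)\,dz\le2\delta^2\sup_{z\ge y}\,(|z|+1+v)f(z)\le Cv\delta^2f(b_{s_k}).
\]
The last step uses $y\ge b_{s_k}-1/t$ if $s_k\le t-3$, and $f(b_{s_k})\ge c$ otherwise. Multiply by the bound of Lemma \ref{lem S} and sum over $k$. The total is at most $CMv\delta^2b_0f(b_0)=Ct^{23}b_0f(b_0)/M$.
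\end{proof}

\section{Discussion}\label{sec disc}

Return to the original units, with volatility $\sigma$, latency $\ell$ and remaining time $T\gg\ell$. The policies of Theorems \ref{thm sch} and \ref{thm seq} quote at distances asymptotic to
\[
\sigma(4\kappa_0\,\ell T)^{1/4}\qquad\text{and}\qquad\sigma(\pi^2\ell T/2)^{1/4}.
\]
Each is a fixed multiple of the geometric mean of two price scales, the typical move during one latency and the typical move until the deadline. By \eqref{eq reward}, the policies do not depend on the size of the fees.

The theorems also compare different kinds of speed. Halving the latency multiplies the exponent by $\sqrt2$. Passing from the best static policy to the best schedule does the same. Repricing on price moves multiplies the exponent by a further $\sqrt{\kappa/\kappa_0}\approx1.79$. A large polynomial number of overlapping messages removes the factor $e^{2dw/3}$ in \eqref{eq seq}, but it leaves the leading exponent unchanged.

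All of these statements are asymptotic and concern a risk-neutral trader. The model has no tick size, queue, price jumps or random latency, and probabilities this small may be sensitive to each of them. It also matters that a market fill cannot be undone. If crossing orders were rejected, as with a post-only instruction, then repeating the order $(y,h)=(1,2)$ would already give a miss probability that is exponentially small in $t$.

\appendix
\section{Calculations}

\begin{proof}[Proof of Lemma \ref{lem u}]
The limits follow from $g(u)\sim\log(1/u)$ at $0$ and $g(u)\sim2\Phi(-u)$ at $\infty$. Put $\nu=2\Phi(u)-1$ and $\Delta=g-uf/\nu$. Then $(u^2g)'=2u\Delta$, and
\[
\Delta'(u)=\frac f\nu\Big(u^2-3+\frac1{I(u^2)}\Big),\qquad I(z)=\int_0^1e^{z(1-s^2)/2}\,ds .
\]
Since $I\ge1$ and $I'\le I/2$, we have $(1/I)'\ge-1/2$. The bracket therefore increases strictly from $-2$ to $\infty$. So $\Delta$ first decreases from $+\infty$ and then increases to its limit $0$. It has exactly one zero.
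\end{proof}

\begin{proof}[Proof of Lemma \ref{lem m}]
By the reflection principle,
\[
m(x,y)=\int_y^xf(z)\big(1-e^{-2x(x-z)}\big)\,dz .
\]
Put $\Delta=(x-y)\wedge r^{-1}$ and $y'=\max(y,-1)$, so that $x-y'\ge\Delta$. Restrict the integral to $[y',y'+\Delta/2]$. There $|z|\le r+1/(2r)$, so $f(z)\ge f(r)/e$. The second factor is at least $1-e^{-x\Delta}\ge(x\wedge1)\Delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem bellman}]
Suppose that the inequality fails along a sequence $(t,y,h)$ with $t\to\infty$. Then $\rho:=\Phi(-y)/(KQ(t))<1$. Hence $y>0$ eventually, and $y^2=2(\Lambda+\xi)$ with $\xi\ge-o(\Lambda)$. Put $u=y/\sqrt h$ and $j=\Lambda-\sqrt{\kappa_0(t-h)}\in(0,\Lambda-1]$, so that $\kappa_0h=j(2\Lambda-j)$. By \eqref{eq N}, the failure implies
\[
e^{j-g(u)}(1-j/\Lambda)^{1/2}<1-\rho\le e^{-\rho}.
\]
Taking logarithms,
\begin{equation}\label{eq fail}
\rho+j+\frac12\log\Big(1-\frac j\Lambda\Big)<g(u)=j\cdot\chi(u)\cdot\Big(1-\frac j{2\Lambda}\Big)\cdot\frac\Lambda{\Lambda+\xi}.
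\end{equation}
By convexity, $|\log(1-j/\Lambda)|/j\le\log\Lambda/(\Lambda-1)\to0$. So the product of the last three factors in \eqref{eq fail} is at least $1-o(1)$. Each is at most $1+o(1)$, so each tends to $1$. It follows that $u\to u_*$, $j\to g_*$ and $\xi=o(\Lambda)$. In particular, $\Lambda\rho\sim e^{-\xi}/(2\sqrt\pi K)$.

Now multiply \eqref{eq fail} by $\Lambda$ and use $\chi\le1$. This gives
\[
(1+o(1))\frac{e^{-\xi}}{2\sqrt\pi K}<\frac j2-j\Big(\xi+\frac j2\Big)\frac\Lambda{\Lambda+\xi}+o(1),
\]
which forces $\xi$ to stay bounded. Any limit point $\zeta$ of $\xi+(1+g_*)/2$ then satisfies $(K_0/K)e^{-\zeta}\le1-\zeta$. This contradicts $K<K_0$, because $1-\zeta\le e^{-\zeta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem V}]
We have $w'=\kappa w^{-3}$, so $\eta=\kappa w^{-4}+O(w^{-5})$ and $\eta'=O(w^{-8})$. Expanding the definitions gives
\begin{align*}
A'/A&=\kappa\big(-w^{-2}+\tfrac23dw^{-3}+2w^{-4}+\tfrac12\theta w^{-9/2}\big),\\
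\mu&=\kappa\big(w^{-2}-\tfrac23dw^{-3}-\tfrac52w^{-4}\big)+O(w^{-5}).
\end{align*}
The equation for $b$ reads $\tan\omega(a-b)=\eta b/\omega=O(w^{-2})$. Thus
\[
a-b=\eta b/\omega^2+O(w^{-5})=1/(2w)+O(w^{-2}),
\]
and $W\sim A$. Since $U_x(t,b)=0$, we have $W'/W=A'/A-\eta'b^2/2-\eta^2b^2=-\mu+O(w^{-4})$. The bounds on $V$ and $V_x$ follow from the formula for $U$, because $\eta b^2\to0$.

(1) Since $\omega'=-\eta\omega$, the terms containing $\cot\omega x$ cancel. For $0<x<b$ we are left with
\[
\frac{U_t-\frac12U_{xx}}U=\frac{A'}A+\mu+\frac\eta2-\frac{(\eta'+\eta^2)x^2}2=\frac{\kappa\theta}2w^{-9/2}+O(w^{-5}).
\]
For $x>b$, the corresponding ratio for $V$ is $W'/W\sim-\mu$.

(2) For $0\le z\le b$, the equation for $b$ gives
\[
\frac{U(t,b-z)}W=e^{\eta bz-\eta z^2/2}\Big(\cos\omega z-\eta b\,\frac{\sin\omega z}\omega\Big)=1-\mu z^2+O\big(w^{-4}(1+z^4)\big),
\]
because the terms linear in $z$ cancel. The last expression also equals $V(t,b-z)/W=0$ for $z>b$, since then $|1-\mu z^2|\le Cw^{-4}z^4$. For $z<0$ we have $V(t,b-z)=W$. So for every real $x$,
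\[
V(t,x)=W\big[1-\mu(b-x)_+^2+O\big(w^{-4}(1+(b-x)_+^4)\big)\big].
\]
This contains the first formula. For the second, apply it at $(t-1,y-Z)$ and take expectations. Then use $W(t-1)=W(1+\mu+O(w^{-4}))$, $\mu(t-1)=\mu+O(w^{-6})$ and $b(t-1)=b+O(w^{-2})$.

(3) Here $y=w-\frac23d+(\frac34+\frac16d^2-\xi)/w+O(w^{-2})$, so
\[
\frac{y^2}2=\frac{w^2}2-\frac{2d}3w+\frac34+\frac{7d^2}{18}-\xi+o(1).
\]
Now use $\Phi(-y)\sim f(y)/w$, $\mu W\sim\kappa A/w^2$ and the definition of $K_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem R}]
Write $y=b-d-\xi/w$. For $|\xi|\le\sqrt w$ we have $G(b-y)-1=(1+o(1))\gamma\xi/w$. Also $w^{-4}=o(\mu/w)$. Lemma \ref{lem V} therefore gives, uniformly in this range,
\begin{equation}\label{eq key}
\Phi(-y)+\E V(t-1,y-Z)-W=\frac{\gamma\mu W}w\Big[(1+o(1))e^{\xi-1-\theta}-(1+o(1))\xi+o(1)\Big].
\end{equation}
If $\theta>0$ and $\xi=1$, this is negative. Part (1) follows, since $R\le\Phi(-y)+\E V(t-1,y-Z)$.

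Now let $\theta<0$. By Lemma \ref{lem V}(1) and It\^o's formula,
\begin{equation}\label{eq slack}
\E[V(t-1,x-Z);\,H<x]\ge(1+cw^{-9/2})V(t,x).
\end{equation}
As $V$ is nondecreasing in its second argument, this settles the case $y\ge x$. Suppose that $y<x$, and put $y_0=b-d-w^{-1/2}$. Three cases remain.

\emph{Case 1: $y\le y_0$.} From \eqref{eq slack} and the bounds on $V$ and $V_x$,
\[
R-V(t,x)\ge m(x,y)+W(x\wedge1)\big[cw^{-11/2}-C((x-y)\wedge1)\big].
\]
If $x-y\le w^{-6}$, the bracket is positive. Otherwise, apply Lemma \ref{lem m} with $r=y_0$. By Lemma \ref{lem V}(3), $f(y_0)\ge\Phi(-y_0)\ge cw^{-3}e^{\sqrt w}W$. Hence $m(x,y)\ge cw^{-15}e^{\sqrt w}W(x\wedge1)$, which exceeds the negative term.

\emph{Case 2: $y>y_0$ and $x-y\ge w^{-1/2}$.} The random variable $1_{\{Z\ge y\}}+V(t-1,y-Z)$ is at most $1$. Moreover,
\[
P(H\ge x)=2\Phi(-x)\le2e^{-y(x-y)}\Phi(-y)=o(\Phi(-y)).
\]
So $R\ge(1-o(1))\Phi(-y)+\E V(t-1,y-Z)$. If $-1\le\xi\le\sqrt w$, then $R\ge W$ by \eqref{eq key}, since $e^{\xi-1}\ge\max(\xi,e^{-2})$ and $e^{-\theta}>1$. If $\xi<-1$, then $1-G(b-y)\ge c/w$, and $R\ge W$ by Lemma \ref{lem V}(2). In both situations $R\ge V(t,x)$.

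\emph{Case 3: $y>y_0$ and $0<x-y<w^{-1/2}$.} Put $z=b-y\le1$. We discard $m(x,y)$ and note that $P(H\ge x)=o(\mu)$. Lemma \ref{lem V}(2) gives
\[
R-V(t,x)\ge\mu W\big[1+z_+^2-G(z)+o(1)\big].
\]
For $0\le z\le1$ we have $1+z^2-G(z)=G(-z)\ge G(-1)>0$. For $z<0$ we have $1-G(z)\ge1/2$. So the right side is positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem S}]
We first ignore the delay. For integers $i\le n$, let $S(i,n)$ be the event that $B_s-B_r<b_r$ for all $i\le r\le s\le n$. This says that the process
\[
X_s=\min_{i\le r\le s}(B_r+b_r)-B_s\le b_s
\]
stays positive on $[i,n]$. The minimum moves only when $X_s=b_s$, where $F_x=0$. By \eqref{eq F}, $b_sF(s,X_s)$ is a supermartingale until $X$ reaches $0$. Also $b_sF(s,x)\ge xf(b_s)$ for $0\le x\le b_s$. From $X_{n-1}=x$, the process survives one more time unit with probability at most $x$. So for $n>i$,
\begin{equation}\label{eq nodelay}
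P(S(i,n))\le\E[X_{n-1};\,S(i,n-1)]\le\frac{b_if(b_i)}{f(b_{n-1})}\le C\,\frac{b_if(b_i)}{f(b_n)}.
\end{equation}
The final bound is trivial for $n=i$.

For $i\ge1$, let $E_i$ be the event that the oscillation of $B$ on $[(i-3)_+,i]$ is at least $b_i$. Then $P(E_i)\le Ce^{-cb_i^2}$. On $S_n$, let $i\le n$ be the last index for which $E_i$ occurs, with $i=0$ if there is none. Then $S(i,n)$ holds. Indeed, pairs with $s-r\ge2$ are covered by $S_n$, and the other pairs by the failure of $E_{\lceil s\rceil}$. The events $S_{(i-3)_+}$, $E_i$ and $S(i,n)$ are independent, so
\[
P(S_n)\le P(S(0,n))+\sum_{i=1}^nP(S_{(i-3)_+})\,P(E_i)\,P(S(i,n)).
\]
Put $z_n=f(b_n)P(S_n)$. By \eqref{eq nodelay},
\[
z_n\le Cb_0f(b_0)+C\sum_{i=1}^nb_ie^{-cb_i^2}\,z_{(i-3)_+}.
\]
Since $b_i^4\asymp1+t-i$, the sum of the coefficients $b_ie^{-cb_i^2}$ is bounded uniformly in $t$. The discrete Gronwall inequality gives $z_n\le Cb_0f(b_0)$.
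\end{proof}

\end{document}
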